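# What Does the Mini-Batch Max-Sliced Wasserstein Loss Learn?

Claude

*Autonomous unpublished manuscript*

## Abstract

*The max-sliced Wasserstein distance is attractive for generative modeling because it can be estimated from polynomially many samples. However, mini-batches are rarely much larger than the dimension, and the estimation error then does not vanish. We ask which generator minimizes the mini-batch loss in this regime, allowing every probability distribution as a candidate. For standard Gaussian data in dimension $d$, with $n$ real and $m$ generated samples growing proportionally to $d$, we compute the limit of the minimum. The data distribution attains it if and only if $d\le m+m^2/n$ in the limit. For equal batches, half a sample per dimension is therefore both necessary and sufficient. Beyond the threshold every optimal generator loses variance, and a shrunken Gaussian is optimal. We then show that Gaussian data which are not white on their support are never optimal, at any ratio of batch size to dimension. Finally, we show that the mean-difference surrogate for the best direction is biased at every ratio, although it gives the correct loss at the data distribution.*

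## 1. Introduction

Generative models are often trained by minimizing a distance between a batch of real samples and a batch of generated ones. Deshpande *et al.* [6] proposed the max-sliced Wasserstein distance for this purpose. It compares the two batches along the direction where they differ most. Their justification is statistical: for Gaussians with identity covariance, the empirical distance approximates the population distance once the batch is much larger than the dimension.

Batches are seldom that large. When batch size and dimension are comparable, the maximizing direction fits the sampling noise, and two batches from the same distribution stay a constant distance apart. Approximation guarantees then no longer identify the minimizer. The generator could profit from any distribution whose samples are harder to overfit, for instance one that is narrow, discrete, skewed or supported on a subspace.

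In this work we study the minimizer directly. Our intuition is that a generator which reduces its variance gains through lower sampling noise, but also pays at first order, because the maximizing direction detects the change in scale. If the cost exceeds the gain, the data distribution remains optimal even though the distance is badly estimated. We prove that this comparison decides the problem over *all* distributions, with no assumption on moments, symmetry or regularity.

We make four contributions:

- In Sec. 3.1 we find the global minimum of the loss for white Gaussian data, and the sharp threshold $d=m+m^2/n$ up to which the data distribution attains it.
- In Sec. 3.2 we show that all optimal generators lose variance above the threshold. Below it, optimal Lipschitz generators recover the mean, and the covariance in normalized Frobenius norm.
- In Sec. 3.3 we determine which Gaussian data distributions minimize their own loss.
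- In Sec. 3.4 we show that the threshold disappears if the maximum is replaced by the moment separator of [6].

## 2. Background

Let $\Omega$ be the unit sphere of $\mathbb R^d$, and write $\mu^\omega$ for the projection of a distribution $\mu$ onto $\omega\in\Omega$. The max-sliced Wasserstein-2 distance [6] is

$$\text{max-}\tilde W_2(\mu,\nu)=\max_{\omega\in\Omega}W_2(\mu^\omega,\nu^\omega).$$

Draw independent samples $x_1,\dots,x_n$ from the data distribution $\mu$ and $y_1,\dots,y_m$ from the generator distribution $\nu$. Denote their empirical distributions by $\hat\mu,\hat\nu$ and their means by $\bar x,\bar y$. We study

$$\widehat W=\text{max-}\tilde W_2(\hat\mu,\hat\nu),\qquad L(\mu,\nu)=\big(\mathbb E\,\widehat W^2\big)^{1/2}. \tag{1}$$

This is the objective in Eq. (14) of [6], with fixed features, averaged over batches. The algorithm of [6] approximates the maximum by a discriminator trained on earlier batches. Nguyen and Ho [14] formulate training with the maximum taken on each pair of batches, as it is here.

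Most of the theory concerns the *value* of the empirical distance, *e.g.*, [2, 4, 15]. The closest result is due to Montanari and Zhou [12]. They show that, in proportional dimension, the limiting one-dimensional projections of a standard Gaussian sample have $W_2$-radius exactly $\lim\sqrt{d/n}$ around $\mathcal N(0,1)$. The limit of $L(\mu,\mu)$ below is the two-sample analogue, and it follows quickly from a Gaussian comparison inequality of Khaoulani [10]. Our contribution is the minimization over $\nu$, where Gaussian comparison cannot be applied to the generated batch.

It is known that mini-batch transport losses can have the wrong minimizer. Bellemare *et al.* [3] showed this for Bernoulli distributions, and Fatras *et al.* [7] developed the general theory of such losses. Kwon *et al.* [11] noted that a median minimizes the $W_1$ loss in dimension one with batch size one. Stanczuk *et al.* [16] observed that a point mass beats high-dimensional Gaussian data under the batch $W_1$ loss. We know of no earlier determination of the global minimum of Eq. (1) in high dimension, or of a threshold below which its bias vanishes.

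## 3. Analysis of the Mini-Batch Loss

Throughout, $d$, $m$ and all distributions depend on $n$, and

$$n\to\infty,\qquad d/m\to\kappa\in(0,\infty),\qquad m/n\to\gamma\in(0,\infty).$$

The condition $\kappa\le1+\gamma$ is the limiting form of $d\le m+m^2/n$.

**Definition 1** *A sequence of generators $\nu$ is optimal for $\mu$ if $L(\mu,\nu)-\inf_{\nu'}L(\mu,\nu')\to0$, where the infimum is over all probability distributions on $\mathbb R^d$.*

### 3.1. The global minimum

Let $\mu=\mathcal N(0,I)$. By translation this covers the family $\{\mathcal N(a,I)\}$ studied in [6]. Consider first the generators $\nu=\mathcal N(0,\sigma^2I)$ with $0\le\sigma\le1$. We will see that

$$L(\mu,\nu)\le 1-\sigma+\sqrt{\kappa(\gamma+\sigma^2)}+o(1). \tag{2}$$

The term $1-\sigma$ is the population distance, and the square root is the noise in $\bar x-\bar y$. The minimizer $\sigma_*$ and the minimum $V=V(\kappa,\gamma)$ of this bound are

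$$(\sigma_*,V)=\begin{cases}\Big(1,\ \sqrt{\kappa(1+\gamma)}\Big)&\text{if }\kappa\le1+\gamma,\\[2mm] \Big(\sqrt{\gamma/(\kappa-1)},\ 1+\sqrt{\gamma(\kappa-1)}\Big)&\text{if }\kappa>1+\gamma.\end{cases} \tag{3}$$

Our main result is that no distribution does better.

**Claim 1** *Let $\mu=\mathcal N(0,I)$.*

*(a) For every sequence of distributions $\nu$ and every $\epsilon>0$, $\Pr(\widehat W\ge V-\epsilon)\to1$.*

*(b) $L(\mu,\mathcal N(0,\sigma_*^2I))\to V$ and $L(\mu,\mu)\to\sqrt{\kappa(1+\gamma)}$.*

*Hence $\inf_\nu L(\mu,\nu)\to V$, and $\mu$ is optimal for itself if and only if $\kappa\le1+\gamma$.*

**Proof.** Given in Sec. A of the supplement. ■

Since (a) holds in probability, the same minimum and threshold apply to the unsquared loss $\mathbb E\widehat W$ of [14]. Above the threshold, the excess squared loss of the data distribution tends to

$$\kappa(1+\gamma)-V^2=\big(\sqrt{\kappa-1}-\sqrt\gamma\big)^2. \tag{4}$$

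The two batch sizes play opposite roles. More generated samples raise the threshold, while more real samples *lower* it. If $d>m$, the condition for optimality reads $n\le m^2/(d-m)$. The reason is visible in Eq. (2): noise from the real batch dilutes what the generator gains by reducing its own noise.

The proof of (a) has two parts. For a fixed generated batch, we construct a direction that separates the batches in both mean and standard deviation. Its performance depends on two statistics of the Gram matrix of the batch. These are the optimal values of ridge regression with constant labels and with random signs as labels. We then show that, for independent samples from any distribution, constant labels are asymptotically no harder to fit than random signs. A suitable ridge parameter removes all remaining dependence on $\nu$.

### 3.2. Optimal generators

We next ask what other optimal generators look like. Call $\nu$ a *Lipschitz generator* if it is the image of a standard Gaussian, of any dimension, under a map whose Lipschitz constant is bounded independently of $n$.

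**Claim 2** *Let $\nu$ be optimal for $\mathcal N(0,I)$, with mean $a$ and covariance $\Sigma$.*

*(a) If $\kappa>1+\gamma$, then*
$$\limsup\frac{\operatorname{tr}\Sigma}{d}\le1-\frac{(\sqrt{\kappa-1}-\sqrt\gamma)^2}{\kappa}<1.$$

*(b) If $\kappa<1+\gamma$ and $\nu$ is a Lipschitz generator, then $\|a\|\to0$ and $\|\Sigma-I\|_F^2/d\to0$.*

**Proof.** Given in Sec. B. ■

For fixed $\gamma$, the bound in (a) tends to zero as $\kappa\to\infty$. With small batches, every optimal generator therefore discards almost all of the variance of the data.

### 3.3. The role of whitening

The absence of bias below the threshold is special to white data.

**Claim 3** *Let $\mu=\mathcal N(0,C)$, where $\|C\|$ is bounded and the eigenvalue distribution of $C$ converges weakly to $\pi\ne\delta_0$. Then $\mu$ is optimal for itself if and only if*

$$\pi=(1-p)\delta_0+p\delta_v\ \text{ for some }v>0,\ p\in(0,1],\qquad\text{and}\qquad p\kappa\le1+\gamma.$$

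**Proof.** Given in Sec. C. ■

When $\pi$ is not of this form, the proof gives an explicit better generator. It enlarges the large eigenvalues of $C$ and reduces the small ones.

### 3.4. The moment separator

To avoid the maximization, [6] considers the surrogate direction $\hat\omega=(\bar x-\bar y)/\|\bar x-\bar y\|$ and bounds its suboptimality. We evaluate it on the batches from which it is computed.

**Claim 4** *For $\mu=\mathcal N(0,I)$ and $\nu=\mathcal N(0,\sigma^2I)$ with fixed $\sigma\ge0$,*

$$\mathbb E\,W_2^2(\hat\mu^{\hat\omega},\hat\nu^{\hat\omega})\to(1-\sigma)^2+\kappa(\gamma+\sigma^2).$$

*This limit equals $\lim L(\mu,\mu)^2$ at $\sigma=1$, but its minimizer is $\sigma=1/(1+\kappa)$.*

**Proof.** Given in Sec. D. ■

The surrogate loses nothing at the data distribution. However, it penalizes a change of scale only at second order, so shrinking is always profitable.

## 4. Examples

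Tab. 1 evaluates the formulas for equal batches. At $d=2n$ the data distribution still minimizes the max-sliced loss, while the moment separator prefers one ninth of the correct variance.

| $d/n$ | $1/2$ | $1$ | $2$ | $5$ | $10$ |
|---|---|---|---|---|---|
| Squared loss of the data distribution | 1 | 2 | 4 | 10 | 20 |
| Minimum over all generators | 1 | 2 | 4 | 9 | 16 |
| Scale $\sigma_*$ attaining the minimum | 1 | 1 | 1 | 1/2 | 1/3 |
| Best scale for the moment separator | 2/3 | 1/2 | 1/3 | 1/6 | 1/11 |

Table 1: Limits from Claims 1 and 4 for $m=n$.

## 5. Conclusion

We minimized the mini-batch max-sliced Wasserstein loss over all generators for white Gaussian data in proportional dimension. The data distribution is optimal well before the distance can be estimated consistently, and it stops being optimal at an explicit threshold. The effect is lost for non-white data and for the moment separator. Our results are asymptotic, assume fixed features, and do not address training dynamics. We do not know whether the Lipschitz assumption in Claim 2(b) can be removed.

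# Supplementary Material

We write $X\in\mathbb R^{n\times d}$ and $Y\in\mathbb R^{m\times d}$ for the matrices whose rows are the two batches, and $\mathbf 1$ for the all-ones vector. The symbol $o_P(1)$ denotes a scalar or vector whose norm tends to zero in probability.

## A. Proof of Claim 1

### A.1. Upper bound for Gaussian generators

**Proposition A.1** *Let $\mu=\mathcal N(0,C)$ and $\nu=\mathcal N(0,\Sigma)$, with $\|C\|$ and $\|\Sigma\|$ bounded. Put*

$$\psi(\omega)=\big|\,\|C^{1/2}\omega\|-\|\Sigma^{1/2}\omega\|\,\big|,\qquad \xi\sim\mathcal N(0,\,C/n+\Sigma/m).$$

*Then $L(\mu,\nu)\le\mathbb E\max_{\omega\in\Omega}\{\psi(\omega)+\langle\xi,\omega\rangle\}+o(1)$.*

**Proof:** We use the following inequality [10, Theorem 2]. Let $(U_t)$ and $(U'_t)$ be centered Gaussian processes with values in $\mathbb R^k$, such that $U_t$ and $U'_t$ have the same law for each $t$. Let $(Z_t)$ be an independent centered real Gaussian process with

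$$\|\mathbb E(U_tU_s^T-U'_tU_s'^T)\|\le\tfrac12\mathbb E(Z_t-Z_s)^2\quad\text{for all }s,t.$$

Then $\mathbb E\sup_tF_t(U_t)\le\mathbb E\sup_t\{F_t(U'_t)+Z_t\}$ for any 1-Lipschitz functions $F_t$.

Take $U_\omega=X\omega$, $U'_\omega=\|C^{1/2}\omega\|g$ and $Z_\omega=\langle h,C^{1/2}\omega\rangle$, where $g\in\mathbb R^n$ and $h\in\mathbb R^d$ are independent standard Gaussians. The hypothesis holds because $0\le\|a\|\|b\|-\langle a,b\rangle\le\frac12\|a-b\|^2$ for all vectors $a,b$.

Let $F(u,u')$ be the $W_2$ distance between the empirical distributions of the coordinates of $u\in\mathbb R^n$ and $u'\in\mathbb R^m$. It is $n^{-1/2}$-Lipschitz in $u$ and $m^{-1/2}$-Lipschitz in $u'$. Apply the inequality to $X$ given $Y$, and then in the same way to $Y$ given $(g,h)$. This yields

$$\mathbb E\widehat W\le\mathbb E\max_{\omega\in\Omega}\Big\{F\big(\|C^{1/2}\omega\|g,\ \|\Sigma^{1/2}\omega\|g'\big)+\langle\xi,\omega\rangle\Big\},$$

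with $g'\in\mathbb R^m$ standard Gaussian. The empirical distributions of $g$ and $g'$ converge to $\mathcal N(0,1)$ in expected $W_2$ distance. By the triangle inequality, we may replace the first term in the maximum by $\psi(\omega)$ at a cost of $o(1)$.

Finally, $\widehat W$ is an $O(n^{-1/2})$-Lipschitz function of standard Gaussian variables. Its variance is $O(1/n)$ by the Gaussian Poincaré inequality, so $L=\mathbb E\widehat W+o(1)$. ■

Taking $C=I$ and $\Sigma=\sigma^2I$ gives Eq. (2). For the data distribution we also use $\widehat W\ge\|\bar x-\bar y\|$. More generally, if $\mu=\mathcal N(0,C)$ and $\nu$ has mean $a$ and covariance $\Sigma$, this inequality gives

$$L(\mu,\nu)^2\ge\|a\|^2+\frac{\operatorname{tr}C}{n}+\frac{\operatorname{tr}\Sigma}{m}. \tag{5}$$

If $\nu$ has no finite second moment, it gives $L=\infty$.

By Eqs. (2) and (5), $L(\mu,\mu)^2\to\kappa(1+\gamma)$ for $C=I$. Once Claim 1(a) is proved, Eq. (2) also gives the first limit in (b), and Eq. (4) gives the threshold.

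### A.2. Lower bound for arbitrary generators

Let $\mu=\mathcal N(0,I)$ and let $\nu$ be arbitrary. For $\lambda>0$ define

$$G=G(\lambda)=(\lambda I+YY^T/m)^{-1}.$$

The function $\lambda\mapsto\mathbb E\operatorname{tr}G/m$ takes values in $[0,1/\lambda]$, and its derivative is at most $1/\lambda^2$ in absolute value. It suffices to prove Claim 1(a) along a further subsequence of any given subsequence. By the Arzelà–Ascoli theorem, we may therefore assume that these functions converge to a continuous function $\tau(\lambda)\le1/\lambda$.

By eigenvalue interlacing, replacing one $y_i$ changes $\operatorname{tr}G$ by at most $1/\lambda$. The Efron–Stein inequality then gives

$$\operatorname{tr}G/m=\tau(\lambda)+o_P(1). \tag{6}$$

Set

$$D(\lambda)=\gamma(\kappa-1)+\lambda\big(\gamma\tau(\lambda)-1\big). \tag{7}$$

**Proposition A.2** *Fix $\lambda>0$, $Q>0$ and $c\in[0,1)$ with $Q\tau(\lambda)\le1$ and $D(\lambda)+(1-c^2)Q>0$. Then*

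$$\widehat W\ge c+\sqrt{D(\lambda)+(1-c^2)Q}-o_P(1).$$

The proof uses two lemmas. The first concerns only the generated batch.

**Lemma A.1** *For fixed $\lambda>0$ and any sequence of distributions $\nu$,*
$$\frac1m\mathbf 1^TG\mathbf 1\le\frac1m\operatorname{tr}G+o_P(1).$$

In the second, only the real batch is random.

**Lemma A.2** *Fix $\lambda>0$, $D\in\mathbb R$, $Q>0$ and $c\in[0,1)$ with $D+(1-c^2)Q>0$. Let $Y$ be a deterministic sequence of batches such that*

$$\frac{d-m+\lambda\operatorname{tr}G}{n}\to D+\lambda,\qquad\limsup\frac{\mathbf 1^TG\mathbf 1}{m}\le\frac1Q.$$

*Then $\widehat W\ge c+\sqrt{D+(1-c^2)Q}-o_P(1)$.*

**Proof of Proposition A.2:** By Eq. (6) and Lemma A.1, there are $\epsilon_n\to0$ such that, with probability tending to one, $Y$ belongs to

$$\mathcal Y_n=\Big\{Y:\ |\operatorname{tr}G/m-\tau(\lambda)|\le\epsilon_n,\ \ \mathbf 1^TG\mathbf 1/m\le\tau(\lambda)+\epsilon_n\Big\}.$$

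Every sequence chosen from these sets satisfies the hypotheses of Lemma A.2 with $D=D(\lambda)$. Hence the conditional probability that the bound fails by a fixed amount tends to zero uniformly over $\mathcal Y_n$. Integrating over $Y$ completes the proof. ■

**Proof of Claim 1(a):** Fix $\epsilon>0$. If $\gamma\tau(\epsilon)\le1$, take $\lambda=\epsilon$. Otherwise, continuity provides $\lambda>\epsilon$ with $\gamma\tau(\lambda)=1$. In both cases

$$\gamma\tau(\lambda)\le1,\qquad D(\lambda)\ge\gamma(\kappa-1)-\epsilon.$$

Apply Proposition A.2 with $Q=\gamma$. For $c\ge0$ with $c^2<\min\{1,\kappa\}$ and $\epsilon$ small enough,

$$\widehat W\ge c+\sqrt{\gamma(\kappa-c^2)-\epsilon}-o_P(1).$$

As $\epsilon\to0$ and $c^2\uparrow\min\{1,\kappa/(1+\gamma)\}$, the constant on the right tends to $V$. ■

### A.3. Proof of Lemma A.1

**Off-diagonal entries.** Let $y_1,\dots,y_M$ be independent samples from $\nu$. Let $\tilde G$ be the inverse of the $M\times M$ matrix with entries $\lambda\delta_{ij}+\langle y_i,y_j\rangle/m$. We first show that

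$$\mathbb E[\tilde G_{12}\mid y_3,\dots,y_M]\le0. \tag{8}$$

Condition on $y_3,\dots,y_M$ and put $A=\lambda\big(\lambda I+\frac1m\sum_{i\ge3}y_iy_i^T\big)^{-1}$. By the Schur complement formula, the upper left $2\times2$ block of $\tilde G$ is the inverse of $(\lambda\delta_{ij}+y_i^TAy_j/m)_{i,j\le2}$. For $i=1,2$ define

$$w_i=(\lambda+y_i^TAy_i/m)^{-1/2},\qquad z_i=w_iA^{1/2}y_i/\sqrt m.$$

Then $\|z_i\|<1$, and inverting the $2\times2$ matrix gives

$$-\tilde G_{12}=\frac{w_1w_2\langle z_1,z_2\rangle}{1-\langle z_1,z_2\rangle^2}=\sum_{k\text{ odd}}\big\langle w_1z_1^{\otimes k},\,w_2z_2^{\otimes k}\big\rangle.$$

All terms have the same sign and $|\tilde G_{12}|\le1/\lambda$, so we may integrate term by term. The pairs $(w_i,z_i)$ are conditionally independent and identically distributed. The conditional expectation is therefore $\sum_{k\text{ odd}}\|\mathbb E\,w_1z_1^{\otimes k}\|^2\ge0$, which proves Eq. (8).

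**From expectation to probability.** Fix $\epsilon\in(0,1/2)$ and take $M=\lceil(1+2\epsilon)m\rceil$. Mark each index independently with probability $\epsilon$, independently of the samples. Since $(1+2\epsilon)(1-\epsilon)>1$, at least $m$ indices are unmarked with probability tending to one. On this event, use the first $m$ unmarked samples as the batch $Y$. Given the marks, it has the required law. Let $\mathcal F$ be generated by the marks and all unmarked samples.

Let $H$ be $\tilde G$ with its diagonal set to zero, so that $\|H\|\le1/\lambda$. Write the indicator vector of the marks as $\chi=\epsilon\mathbf 1+\zeta$. Then

$$\chi^TH\chi=\epsilon^2\,\mathbf 1^TH\mathbf 1+R,\qquad R=2\epsilon\,\zeta^TH\mathbf 1+\zeta^TH\zeta.$$

The coordinates of $\zeta$ are independent, centered and bounded, and $H$ has zero diagonal. Hence

$$\mathbb ER^2=O\big(\mathbb E\|H\mathbf 1\|^2+\mathbb E\|H\|_F^2\big)=O(m/\lambda^2).$$

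By Eq. (8) and the tower property, $\mathbb E[\chi^TH\chi\mid\mathcal F]\le0$. It follows that

$$\frac1m\mathbb E[\mathbf 1^TH\mathbf 1\mid\mathcal F]\le\frac{\mathbb E[\,|R|\mid\mathcal F]}{\epsilon^2m}=o_P(1). \tag{9}$$

We now compare $G$ with $\tilde G$. We have $\mathbf 1^T\tilde G\mathbf 1=\max_u\{2\langle\mathbf 1,u\rangle-u^T\tilde G^{-1}u\}$. Restricting the support of $u$ to the batch shows that $\mathbf 1^TG\mathbf 1\le\mathbf 1^T\tilde G\mathbf 1$. Interlacing gives $\operatorname{tr}\tilde G\le\operatorname{tr}G+(M-m)/\lambda$. Thus

$$\mathbf 1^TG\mathbf 1-\operatorname{tr}G\le\mathbf 1^TH\mathbf 1+(M-m)/\lambda.$$

The left side is $\mathcal F$-measurable. Taking conditional expectations and using Eq. (9),

$$\frac{\mathbf 1^TG\mathbf 1-\operatorname{tr}G}{m}\le\frac{2\epsilon}{\lambda}+o_P(1).$$

Since $\epsilon$ is arbitrary, the lemma follows. ■

**Remark:** Mourtada [13] and Holzmüller [9] also obtain bounds for inverse covariance and Gram matrices that are uniform over the sampling distribution. Their bounds concern traces. Here we need the sign of the off-diagonal sum.

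### A.4. Proof of Lemma A.2

We again pass to subsequences freely. Write $s=\sqrt{1-c^2}>0$ and $r=\sqrt{D+s^2Q}$.

#### A.4.1 Reduction to two moments

Comparing second moments of projections gives $\widehat W\ge\|Y\|/\sqrt m-\|X\|/\sqrt n$. The last term is bounded in probability, so the lemma is trivial if $\|Y\|/\sqrt m\to\infty$. We may thus assume that $\|Y\|/\sqrt m$ is bounded. Then $\bar y$ and the sample covariance $S=Y^TY/m-\bar y\bar y^T$ are bounded. Put

$$B=(I+S/\lambda)^{-1}.$$

Its eigenvalues lie in a fixed compact subset of $(0,1]$.

The matrices $B$ and $\lambda(\lambda I+Y^TY/m)^{-1}$ differ by a matrix of rank and norm at most one. The second has trace $d-m+\lambda\operatorname{tr}G$, so

$$\operatorname{tr}B/n\to D+\lambda. \tag{10}$$

Next, $\lambda G=I-\frac1mY(\lambda I+Y^TY/m)^{-1}Y^T$. The Sherman–Morrison formula gives

$$\frac{\lambda\,\mathbf 1^TG\mathbf 1}{m}=1-\bar y^T(\lambda I+S+\bar y\bar y^T)^{-1}\bar y=\frac{\lambda}{\lambda+\bar y^TB\bar y}.$$

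Every limit point of $\lambda+\bar y^TB\bar y$ is therefore at least $Q$. Increasing $Q$ only strengthens the conclusion, so we may assume that $\lambda+\bar y^TB\bar y\to Q$. We may also assume that $\operatorname{tr}B^2/n\to q^2$ with $q>0$, and that $\|B\bar y\|$ converges.

Let $\Delta=\bar x-\bar y$. Since $\bar x\sim\mathcal N(0,I/n)$, there is a constant $b\ge q$ such that

$$\Delta^TB\Delta=D+Q+o_P(1),\qquad\|B\Delta\|=b+o_P(1). \tag{11}$$

By rotation invariance in $\mathbb R^n$, the standard deviation of $\hat\mu^\omega$ equals $\|\Gamma\omega\|$. Here $\Gamma$ is an $(n-1)\times d$ matrix of independent $\mathcal N(0,1/n)$ entries, independent of $\bar x$. The elementary one-dimensional case of Gelbrich's bound [8] states that

$$W_2^2(\hat\mu^\omega,\hat\nu^\omega)\ge\langle\Delta,\omega\rangle^2+\big(\|\Gamma\omega\|-\|S^{1/2}\omega\|\big)^2.$$

As $s^2+c^2=1$, for all $\omega\in\Omega$ and $\|u\|\le1$ we obtain

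$$\widehat W\ge s\langle\Delta,\omega\rangle+c\langle\Gamma^Tu,\omega\rangle-c\|S^{1/2}\omega\|. \tag{12}$$

#### A.4.2 Construction of the direction

We reveal $\Gamma$ through alternating matrix-vector products, as in Golub–Kahan bidiagonalization and the conditioning method of [5]. Fix an integer $J$ and set $e_1=B\Delta/\|B\Delta\|$. For $j=1,\dots,J$:

1. Let $\ell_ju_j$ be the component of $\Gamma e_j$ orthogonal to $u_1,\dots,u_{j-1}$, with $\|u_j\|=1$ and $\ell_j>0$.
2. Let $h_j$ be the component of $\Gamma^Tu_j$ orthogonal to $e_1,\dots,e_j$.
3. Let $e_{j+1}$ be the normalized component of $Bh_j$ orthogonal to $e_1,\dots,e_j$.

For $i<j$, the vector $\Gamma e_i$ lies in the span of $u_1,\dots,u_i$ and is orthogonal to $u_j$. Therefore

$$\Gamma^Tu_j=\ell_je_j+h_j. \tag{13}$$

Each vector to which $\Gamma$ or $\Gamma^T$ is applied is determined by $\Delta$ and the earlier products. Given this information, the block of $\Gamma$ between the orthogonal complements of the vectors already used has independent $\mathcal N(0,1/n)$ entries. Consequently $n\ell_j^2$ is $\chi^2_{n-j}$-distributed, and $h_j$ is conditionally $\mathcal N(0,P_j/n)$, where $P_j$ projects onto $\{e_1,\dots,e_j\}^\perp$.

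In particular, $h_j$ has inner product $o_P(1)$ with every previously determined vector whose norm is bounded in probability. This applies to $B\Delta$, to $Bh_i$ for $i<j$, and to $Be_i$ for $i\le j$. Together with Eq. (10), we get

$$\ell_j=1+o_P(1),\qquad h_j^TBh_j=D+\lambda+o_P(1),\qquad Bh_j=q\,e_{j+1}+o_P(1). \tag{14}$$

The normalizations above are thus well defined with probability tending to one.

Now put

$$\rho=\sqrt{s^2b^2+c^2q^2},\qquad\theta=cq/\rho<1,\qquad\alpha_j=\sqrt{1-\theta^2}\,\theta^{j-1}.$$

These constants do not depend on $J$. They satisfy $\sum_{j\le J}\alpha_j^2=1-\theta^{2J}$, $sb=\rho\alpha_1$ and $cq\alpha_j=\rho\alpha_{j+1}$. Define

$$u=\sum_{j\le J}\alpha_ju_j,\qquad z=s\Delta+c\sum_{j\le J}\alpha_jh_j,\qquad w=Bz,\qquad\omega=w/\|w\|.$$

By Eqs. (11) and (14), $w=\rho\sum_{j\le J+1}\alpha_je_j+o_P(1)$. Hence

$$\sum_{j\le J}\alpha_j\ell_j\langle e_j,\omega\rangle\ge1-\theta^{2J}-o_P(1).$$

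Substituting Eq. (13) into Eq. (12) gives

$$\widehat W\ge c(1-\theta^{2J})+\langle z,\omega\rangle-c\|S^{1/2}\omega\|-o_P(1). \tag{15}$$

It remains to bound the middle two terms. The cross terms in $z^TBz$ are $o_P(1)$, so

$$\begin{aligned}z^TBz&=s^2(D+Q)+c^2(1-\theta^{2J})(D+\lambda)+o_P(1)\\&=r^2+\lambda c^2-c^2\theta^{2J}(D+\lambda)+o_P(1).\end{aligned}$$

For large $J$, the number $r_J=(z^TBz-\lambda c^2)^{1/2}$ is therefore real with probability tending to one. Since $\|w\|^2+w^TSw/\lambda=w^TB^{-1}w=z^TBz$, the Cauchy–Schwarz inequality gives

$$r_J\|w\|+c\|S^{1/2}w\|\le\sqrt{r_J^2+\lambda c^2}\,\sqrt{\|w\|^2+w^TSw/\lambda}=z^TBz=\langle z,w\rangle.$$

Dividing by $\|w\|$ shows that $\langle z,\omega\rangle-c\|S^{1/2}\omega\|\ge r_J$. Eq. (15) becomes

$$\widehat W\ge c(1-\theta^{2J})+\sqrt{r^2-c^2\theta^{2J}(D+\lambda)}-o_P(1).$$

Letting $J\to\infty$ proves the lemma, and with it Claim 1. ■

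## B. Proof of Claim 2

Optimality and Eq. (5) imply

$$\|a\|^2+\operatorname{tr}\Sigma/m\le V^2-\kappa\gamma+o(1). \tag{16}$$

Together with Eq. (4), this proves (a).

For (b), the right side of Eq. (16) is $\kappa+o(1)$. Thus $\|a\|$ is bounded and $\limsup\operatorname{tr}\Sigma/d\le1$. The Gaussian Poincaré inequality shows that $\|\Sigma\|$ is bounded, and that $\operatorname{Var}(y_1^TAy_1)=O(d)$ for deterministic matrices $A$ of bounded norm. Pass to a subsequence along which the eigenvalue distribution of $\Sigma$ converges to some $\varpi$. Then $\int t\,d\varpi\le1$, and we must show that $\varpi=\delta_1$.

We use the Marchenko–Pastur theorem in the form of [1, Theorem 1.1]. Suppose $\mathbb Ey_1y_1^T$ has bounded norm and limiting eigenvalue distribution $\varpi$. Suppose also that $\operatorname{Var}(y_1^TAy_1)=o(d^2)$ for all deterministic $A$ of bounded norm. Then the eigenvalue distribution of $YY^T/m$ converges almost surely to a probability distribution, and $\tau=\tau(\lambda)$ satisfies

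$$\frac1\tau=\lambda+\kappa\,\phi,\qquad\phi=\int\frac{t}{1+t\tau}\,d\varpi(t). \tag{17}$$

The hypotheses hold here because $\mathbb Ey_1y_1^T=\Sigma+aa^T$. In particular, $\tau$ is positive and strictly decreasing.

Suppose $\varpi\ne\delta_1$. The integrand in Eq. (17) is strictly increasing and strictly concave, so

$$(1+\tau)\phi<1\quad\text{for all }\lambda>0. \tag{18}$$

Multiplying Eq. (17) by $1+\tau$ gives $1+1/\tau<\lambda(1+\tau)+\kappa$. If $\gamma\tau\le1$ held for all $\lambda$, letting $\lambda\to0$ would give $1+\gamma\le\kappa$, contrary to the assumption. Hence $\gamma\tau(\lambda_*)=1$ for some $\lambda_*>0$.

Take $\lambda$ slightly smaller than $\lambda_*$, so that $\gamma\tau>1$. Put $Q=1/\tau$ and

$$c^2=\frac{D(\lambda)+Q}{Q(1+Q)}.$$

At $\lambda_*$ this expression equals $\kappa/(1+\gamma)\in(0,1)$, so it lies in $(0,1)$ for nearby $\lambda$. Moreover, $D(\lambda)+(1-c^2)Q=c^2Q^2$. Proposition A.2 gives

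$$\liminf L^2\ge c^2(1+Q)^2=(1+\tau)\big(D(\lambda)+1/\tau\big).$$

By Eqs. (7) and (17), $D(\lambda)+1/\tau=\kappa\gamma+\kappa\phi(1-\gamma\tau)$. Therefore

$$\liminf L^2\ge\kappa(1+\gamma)+\kappa(\gamma\tau-1)\big(1-(1+\tau)\phi\big)>V^2,$$

where the last step uses Eq. (18). This contradicts optimality.

Every limit $\varpi$ thus equals $\delta_1$. Since $\|\Sigma\|$ is bounded, $\|\Sigma-I\|_F^2/d\to0$. Eq. (16) then gives $\|a\|\to0$. ■

**Remark:** The conclusion cannot be strengthened to the operator norm. Let $\kappa<1+\gamma$ and $\nu=\mathcal N(0,\operatorname{diag}(1+\eta,1,\dots,1))$ with $0<\eta<V$. In Proposition A.1 we have $\psi(\omega)\le\eta\omega_1^2/2$ and $\langle\xi,\omega\rangle\le|\xi_1|+\|\xi\|(1-\omega_1^2/2)$. Since $\|\xi\|\to V$, this generator is also optimal.

## C. Proof of Claim 3

Write $\pi_k=\int t^k\,d\pi$. Proposition A.1 and Eq. (5) give $L(\mu,\mu)^2\to\kappa(1+\gamma)\pi_1$.

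### C.1. Data that are white on their support

Suppose $\pi=(1-p)\delta_0+p\delta_v$. Let $E$ be spanned by the eigenvectors of $C$ with eigenvalues within $\epsilon_n$ of $v$. If $\epsilon_n\to0$ slowly enough, then $\dim E/d\to p$ and the trace of $C$ on $E^\perp$ is $o(d)$.

Restricting $\omega$ to $E$ can only decrease $\widehat W$, and amounts to projecting both batches onto $E$. The projected real batch is the image of a batch from $\mathcal N(0,vI_E)$ under a linear map within $O(\epsilon_n)$ of the identity. These two real batches are at max-sliced distance $o_P(1)$. Claim 1(a) therefore gives

$$\liminf\,\inf_\nu L(\mu,\nu)\ge\sqrt v\,V(p\kappa,\gamma).$$

Conversely, let $\sigma_*$ be given by Eq. (3) with $p\kappa$ in place of $\kappa$. Take $\Sigma=\sigma_*^2C$ on $E$ and $\Sigma=C$ on $E^\perp$. Then

$$\psi\le\|C^{1/2}-\Sigma^{1/2}\|\to(1-\sigma_*)\sqrt v,\qquad\mathbb E\|\xi\|^2\to vp\kappa(\gamma+\sigma_*^2).$$

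Proposition A.1 shows that $\inf_\nu L(\mu,\nu)\to\sqrt v\,V(p\kappa,\gamma)$. This agrees with the limit of $L(\mu,\mu)$ exactly when $p\kappa\le1+\gamma$.

### C.2. All other spectra

Otherwise the Cauchy–Schwarz inequality $\pi_2^2\le\pi_1\pi_3$ is strict. Put $t_0=\pi_3/\pi_2$, so that

$$\int t^2(t_0-t)\,d\pi=0,\qquad\beta:=\int t(t_0-t)\,d\pi>0. \tag{19}$$

For small fixed $\epsilon>0$, let $T=(I-\epsilon(t_0I-C))^{1/2}$ and $\Sigma=T^2C$. All implicit constants below are independent of $n$ and $\epsilon$.

We have $\|T-I\|=O(\epsilon)$. For $z\ne0$, the gradient of $\|z\|-\|Tz\|$ is $z/\|z\|-T^2z/\|Tz\|$, which has norm $O(\epsilon)$. Hence $\psi$ is $K\epsilon$-Lipschitz for some constant $K$.

Let $\omega_0=\xi/\|\xi\|$. On the sphere, $\langle\xi,\omega\rangle=\|\xi\|(1-\|\omega-\omega_0\|^2/2)$. Maximizing a quadratic in $\|\omega-\omega_0\|$ gives

$$\max_{\omega\in\Omega}\{\psi(\omega)+\langle\xi,\omega\rangle\}\le\|\xi\|+\psi(\omega_0)+\frac{K^2\epsilon^2}{2\|\xi\|}. \tag{20}$$

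Quadratic forms in $\xi$ with bounded matrices have variance $O(1/n)$. Using Eq. (19), we find that in probability

$$\begin{aligned}\|\xi\|^2&\to\kappa(1+\gamma)\pi_1-\epsilon\kappa\beta,\\ \xi^TC\xi&\to\kappa(1+\gamma)\pi_2,\\ \xi^T(C-\Sigma)\xi&\to-\epsilon^2\kappa\int t^2(t_0-t)^2\,d\pi.\end{aligned}$$

It follows that

$$\psi(\omega_0)\le\frac{|\xi^T(C-\Sigma)\xi|}{\|\xi\|\,\|C^{1/2}\xi\|}\le O(\epsilon^2)+o_P(1).$$

The left side of Eq. (20) lies between $0$ and $\|\xi\|+K\epsilon$, so it is uniformly integrable. Proposition A.1 yields

$$\limsup L(\mu,\mathcal N(0,\Sigma))\le\sqrt{\kappa(1+\gamma)\pi_1-\epsilon\kappa\beta}+O(\epsilon^2).$$

For small $\epsilon$ this is strictly less than $\lim L(\mu,\mu)$, so $\mu$ is not optimal. ■

## D. Proof of Claim 4

The squared $W_2$ distance between two distributions on the line is the squared difference of their means plus the squared distance between their centered versions. Along $\hat\omega$, the first term is $\|\bar x-\bar y\|^2$, whose expectation tends to $\kappa(\gamma+\sigma^2)$.

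For Gaussian batches, the sample means are independent of the centered samples. Given $\hat\omega$, the centered projections are therefore distributed as centered samples from $\mathcal N(0,1)$ and $\mathcal N(0,\sigma^2)$. Their expected squared distance tends to $(1-\sigma)^2$. Minimizing the sum of the two limits gives $\sigma=1/(1+\kappa)$. ■
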